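# Stateless Gradient Normalization Solves a Preconditioning Program at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Column-wise gradient normalization, the stateless component of the SCALE optimizer, keeps no second-moment buffer. We show that its oscillations can compute the preconditioner that such a buffer is believed to learn. We study river–valley losses with a small step size and no momentum. We assume a small label noise, and that the remaining noise and the slope of the valley overlap little with the sharp directions in each column.

Up to an alternating sign, the oscillation then performs gradient descent on a Burer–Monteiro factorization of a semidefinite program. This is the program that Cohen et al. derived heuristically for RMSProp. If the optimal oscillation spreads over $k$ directions in each column, the column norms solve it with mean squared relative error $O(1/k)$ as the label noise vanishes, and this order is tight. For Kronecker Hessians with $n$ columns, the error vanishes when the top input eigenvalue has multiplicity $n$. Multiplicity about $\sqrt{2n}$ suffices for a fixed generic output factor. We also identify the trajectory and, in a Kronecker model, the implicit bias. The analysis covers singular-value normalization too, while row-wise and sign normalization can stall.

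## 1 Introduction

Adam and RMSProp divide the gradient by a running root mean square, which has to be stored. Glentis et al. (2025) found that in LLM pretraining this buffer can be dropped. Their optimizer, SCALE, divides each gradient column by its current norm and keeps momentum only in the last layer. They also found that column-wise and singular-value normalization work better than row-wise and sign normalization. Their theory concerns worst-case stationarity, and does not say which effective step sizes normalization produces.

For RMSProp there is a heuristic answer that agrees well with experiments. Cohen et al. (2025) argue that the iterates oscillate along sharp directions, that the buffer averages these oscillations, and that it settles at the solution of a semidefinite program. A stateless method has no such average. Indeed, Islamov et al. (2026) report that the usual description of RMSProp at the edge of stability fails when the averaging window is short. This raises the question:

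> **Can an optimizer that stores nothing find the preconditioner for which RMSProp keeps its buffer?**

We show that it can when the average over a column replaces the average over time.

**Contributions.** We work without momentum, in the valley model of Section 2.2, which has a small step size and little noise in the sharp directions.

1. The normalizers track the solution of the program, with an error controlled by how widely the oscillation spreads within each block (Theorem 3.1). The leading term does not depend on the number of columns. Any fixed number of directions may be unstable, and no eigengap is needed.
2. For Kronecker Hessians whose top input eigenvalue has large enough multiplicity, the error vanishes with the noise (Theorem 3.2).
3. We identify the motion along the valley (Theorem 3.3). In a Kronecker model with a flat valley, column-wise normalization descends a regularized Max-Cut relaxation of the Hessian (Theorem 3.4).
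4. The error bound has the right order, and row-wise and sign normalization can stall on a quadratic where column-wise normalization does not (Section 4).

### 1.1 Related Works

**Preconditioners at the edge of stability.** Program (3) below and its link to Max-Cut are due to Cohen et al. (2025). We use a block version with a noise term. Regis and Chewi (2026) and Berthier (2026) give further derivations of central flows. Loh et al. (2026) construct period-two orbits of RMSProp and study their local stability. Bernstein and Newhouse (2024) observe that removing the moving averages turns adaptive methods into normalized ones. To our knowledge, the preconditioner selected by column-wise normalization had not been identified.

**Normalized descent.** The closest rigorous result is that of Arora et al. (2022). Under an eigengap, they show that perturbed gradient descent with a single global normalizer oscillates along the top eigenvector and reduces the top eigenvalue. With many coupled normalizers, this eigenvalue problem becomes a semidefinite program.

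**Tools.** Our potential is a relative of the one with which Long and Narayanan (2017) proved that diffusion on graphs has period at most two. The coupling used to leave saddle points follows Jin et al. (2017). The landscape arguments adapt Burer and Monteiro (2003), Boumal et al. (2016) and Mei et al. (2017). The instance in Proposition 4.1 follows Briët et al. (2011). The river–valley picture is from Wen et al. (2024).

## 2 Methodology

### 2.1 Gradient normalization

Split the parameters into matrix blocks $x=(x_j)_j$ with $x_j\in\mathbb R^{m_j\times c_j}$, and let $n=\sum_jc_j$. Inner products and norms are Frobenius unless marked otherwise. Write $[x,x']$ for the block-diagonal $n\times n$ matrix with blocks $x_j^\top x'_j$. For block-diagonal $D$, write $xD=(x_jD_j)_j$. Given a stochastic gradient $g_t$ and $\varepsilon\ge0$, the update is

$$D_t=\big([g_t,g_t]+\varepsilon^2I\big)^{1/2},\qquad u_t=g_tD_t^{-1},\qquad x_{t+1}=x_t-\eta u_t, \tag{1}$$

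with the pseudo-inverse if $D_t$ is singular. Taking the blocks to be columns, whole matrices, transposed rows or single entries gives column-wise, singular-value, row-wise or sign normalization.

### 2.2 Loss and noise

We consider losses

$$\ell(x)=f(x)+\frac{1}{2\eta}\|r(x)\|^2,\qquad r(x)\in\mathbb R^q. \tag{2}$$

Neither term need be convex. The *valley* is $\{r=0\}$, and the factor $1/\eta$ puts its curvature on the scale of the stability threshold. Let $J$ be the Jacobian of $r$ and $H=J^\top J$. The *slope* $b$ is the orthogonal projection of $\nabla f$ onto $\ker J$.

**Assumption 2.1.** On the tube $\{\|r\|<1\}$, both $\nabla f$ and $J$ are bounded by $K$ and $K$-Lipschitz, and $JJ^\top\succeq K^{-2}I$. Also $\varepsilon\le K$ and $\|r(x_0)\|\le K\eta$.

**Assumption 2.2.** The stochastic gradient is
$$g_t=\nabla\ell(x_t)+\nu J(x_t)^\top\omega_t+\xi(x_t,\chi_t).$$
The label noises $\omega_t$ are uniform on the unit sphere of $\mathbb R^q$, the samples $\chi_t$ are identically distributed, and all are independent. The noise $\xi$ has mean zero, is bounded by $K$ and is $K$-Lipschitz in $x$. Put $\Sigma=\mathbb E\,[\xi,\xi]$ and $S=\varepsilon^2I+\Sigma+[b,b]$. At every valley point, $S\succeq K^{-1}I$, and for all unit $v,w$,
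$$\mathbb E\langle\xi,v\rangle^2\le K^2\nu^2,\qquad \mathbb E\|[\xi,\xi]-\Sigma\|^2\le K^2\nu^2,\qquad \|[b,J^\top w]\|\le K\nu .$$

The noise $\xi$ need not be small. Independent noises that are uniform on spheres of constant radius, in columns of height $m$, qualify with $\nu=m^{-1/2}$. They also allow $\varepsilon=0$, as in SCALE.

The condition on $b$ holds if $\|b\|\le\nu$. It also holds for every slope if the blocks are groups of columns of one matrix and $Hv=AvB$ with $B\succ0$, because then $Ab=0$.

Throughout,
$$0<\nu\le\nu_0,\qquad \eta\le\nu^2,\qquad T\ge\nu^{-2}.$$
The positive constants $\nu_0,c,C$ depend only on $K,n,q$, and not on the heights $m_j$. Fix a measurable map $x\mapsto\hat x$ from the tube to the valley with $\|\hat x-x\|\le K\|r(x)\|$. The endpoint of the flow $\dot x=-J^\top(JJ^\top)^{-1}r$ is one choice.

### 2.3 The target preconditioner

At a valley point, let $D^*$ solve the following program over block-diagonal $D\succ0$:

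$$\min\ \Phi(D)=\operatorname{tr}(D+SD^{-1})\quad\text{subject to}\quad \langle v,Hv\rangle\le2\langle v,vD\rangle\ \text{ for all }v. \tag{3}$$

Denote its value by $\Phi^*$. The constraint says that a step preconditioned by $D$ is linearly stable. It is equivalent to $\mathcal M(D)\preceq2I$, where $\mathcal M(D)w=J\big((J^\top w)D^{-1}\big)$.

The program is strictly convex, coercive and strictly feasible. So $D^*$ is unique, $cI\preceq D^*\preceq CI$, and there is a positive semidefinite Lagrange multiplier. Write the multiplier as the second moment of a random vector $w^*\in\mathbb R^q$. The optimality conditions are

$$D^{*2}=S+\mathbb E\,[J^\top w^*,J^\top w^*],\qquad \mathcal M(D^*)w^*=2w^*\ \text{ a.s.} \tag{4}$$

Thus $D^{*2}$ is the second moment of a gradient whose oscillating part is $J^\top w^*$.

**Definition 2.3.** A valley point is *$(k,\gamma)$-spread* if some random $w\in\mathbb R^q$, with $v=J^\top w$, satisfies:

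- (i) $\mathbb E\,[v,v]=D^{*2}-S$;
- (ii) $2\,\mathbb E\|w\|^2\le\langle D^{*2}-S,D^{*-1}\rangle+\gamma\operatorname{tr}D^*$;
- (iii) $\mathbb E\,v_j^\top\Pi v_j\preceq D_j^{*2}/k$ for every block $j$ and every orthogonal projector $\Pi$ of rank at most $c_j$.

By (4), every point is $(1,0)$-spread. For columns, (iii) says that the oscillation in any one direction carries at most a fraction $1/k$ of the column's second moment.

## 3 What Stateless Normalization Computes

Assumptions 2.1 and 2.2 are in force in this section. Put $D_t^*=D^*(\hat x_t)$ and
$$\mathcal E_t=\frac{\operatorname{tr}\big((D_t-D_t^*)^2D_t^{*-1}\big)}{\operatorname{tr}D_t^*}.$$
For columns, this is a weighted mean of the squared relative errors of the normalizers.

**Theorem 3.1.** If every valley point is $(k,\gamma)$-spread, with $k\ge2$ and $0\le\gamma\le1$, then

$$\frac1T\sum_{t<T}\mathbb E\,\mathcal E_t\le\delta \tag{5}$$

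with $\delta=2\gamma+\dfrac{5}{2k}+C\nu^{1/4}$.

**Theorem 3.2.** Let $x$ be one $m\times n$ matrix whose blocks are groups of columns. Suppose that $Hv=AvB$ at every valley point. Here $A,B\succeq0$ may depend on the point, and $A$ has eigenvalues $a_1\ge a_2\ge\cdots$. Then (5) holds in each of the following cases.

- (a) The blocks are columns and $a_1\le(1+\gamma)a_k$, with $k\ge2$ and $\gamma\le1$. Here $\delta$ is as in Theorem 3.1.
- (b) The grouping is arbitrary and $a_1=\dots=a_n$. Here $\delta=C\nu^{1/4}$.
- (c) The blocks are columns and $a_1=\dots=a_k$ with $k(k+1)/2>n$. The matrix $B\succ0$ is constant and lies outside a Lebesgue-null set. Here $\delta=C_B\nu^{1/4}$, where $C_B$ also depends on $B$.

*Remark.* In the Kronecker case the constraint in (3) reads $D\succeq a_1B/2$. For columns and diagonal $B$, this gives $D_j^*=\max(S_j^{1/2},a_1B_{jj}/2)$. For singular-value normalization with $S=s^2I$, it gives $D^*=\max(s,a_1B/2)$, applied to eigenvalues. So in case (b), along sharp directions, that method divides by the curvature factor $B$ itself rather than by its square root.

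**Proof sketch.** Let $z_t$ be the rescaled displacement from the valley. Up to small errors, $z_{t+1}=z_t-\nabla N(z_t)$ for an even convex function $N$. Hence $y_t=(-1)^tz_t$ performs gradient descent on $G(y)=\|y\|^2-N(y)$. This descent is stable however sharp the valley is, because $\nabla^2G\prec2I$. The function $G$ is convex in $yy^\top$, and is a rank-one factorization of the dual of (3). Label noise keeps $y_t$ near second-order critical points most of the time. Testing the second-order condition on a spread oscillation bounds the error. Appendix A gives the full proofs.

**Trajectories.** The slope moves the iterate on the time scale $1/\eta$.

**Theorem 3.3.** In the setting of Theorem 3.1 or 3.2, let $\kappa$ be the supremum of $\operatorname{tr}D^*/\lambda_{\min}(D^*)$ over the valley. Then
$$\mathbb E\max_{t\le T}\Big\|x_t-x_0+\eta\sum_{s<t}b(\hat x_s)D_s^{*-1}\Big\|\le\eta T\big(\sqrt{\kappa\delta}+C\nu\big).$$

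If there is no slope, the oscillation itself moves the iterate on the time scale $1/\eta^2$.

**Theorem 3.4.** Let $x$ be an $m\times n$ matrix whose blocks are groups of columns. Let $W$ be its first $k\ge n$ rows and $\Theta$ the others. Take $f=0$, $\xi=0$, a fixed $\varepsilon>0$ and $r(x)=WB(\Theta)^{1/2}$. Suppose that $B$ is $C^2$ with bounded first and second derivatives, and that its eigenvalues lie in a compact subset of $(0,\infty)$.

Fix $\Theta_0$ and $\tau>0$, and let $\nu\to0$. Then the uniform distance on $[0,\tau]$ from $s\mapsto\Theta_{\lfloor s/\eta^2\rfloor}$ to the set of solutions of
$$\dot\Theta\in-\tfrac14\,\partial\Phi^*(\Theta)\,D^*(\Theta)^{-1},\qquad\Theta(0)=\Theta_0,$$
tends to zero in probability. Here $\partial$ is the Clarke subdifferential.

*Remark.* In this model $\Phi^*$ is within $2n\varepsilon$ of $\min\{\operatorname{tr}D:2D\succeq B\}$. For columns, that minimum is the Max-Cut relaxation $\frac12\max\{\langle B,X\rangle:X\succeq0,\ X_{jj}=1\}$. For singular-value normalization it is $\frac12\operatorname{tr}B$. For $n=1$ and $\varepsilon\to0$, the vector field becomes $-\frac14\nabla\log B$, as in Arora et al. (2022).

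## 4 Limits of Stateless Normalization

The order $1/k$ in Theorem 3.1 cannot be improved.

**Proposition 4.1.** For every integer $k\ge2$ there is a $(k,0)$-spread quadratic instance, satisfying both assumptions, on which column-wise normalization has $\mathcal E_t\ge1/(3k)$ for all $t$.

The direction of normalization also matters. In the next example the slope condition of Assumption 2.2 holds for columns and fails for rows.

**Proposition 4.2.** Let $x\in\mathbb R^{3\times1}$, $f=x_1-x_3$, $r=\sqrt h\,(x_1+x_2+x_3)$ and $\xi=0$, with fixed $h\ge8$ and $0<\varepsilon\le1$. Start with $r=O(\eta)$, and let $V$ be the expected decrease of $f$ over $T$ steps, divided by $\eta T$. As $\nu\to0$:

- column-wise normalization has $V\to4/(3h)$;
- row-wise and sign normalization have $\limsup V\le128\,\varepsilon^2/h^3$.

## 5 Conclusion

In the valley model, when the oscillation spreads within each column, column-wise normalization recovers from its own oscillation the preconditioner attributed to RMSProp's buffer. This gives one mechanism by which SCALE can do without a second moment.

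The result has limitations. It does not cover SCALE's last-layer momentum, or noise of constant size in the sharp directions. The constant in front of $\nu^{1/4}$ depends on $n$ and $q$. Theorem 3.2(a) is uninformative when the input covariance has one dominant eigenvalue. Finally, our theorems concern update (1) and program (3). We take the link between (3) and RMSProp from Cohen et al. and do not prove it.

## A Proofs for Section 3

At a valley point $x$, define for $y\in\mathbb R^q$
$$D(y)=\big(S+[J^\top y,J^\top y]\big)^{1/2},\qquad N(y)=\operatorname{tr}D(y),\qquad G(y)=\|y\|^2-N(y),$$
and $\mu(y)=(\lambda_{\max}(\nabla^2N(y))-2)_+$. These functions are even. Since $S\succeq K^{-1}I$, for bounded $y$ the matrix $D(y)$ is Lipschitz in $(x,y)$ and $N$ has bounded derivatives up to order three. We have $\nabla N(y)=\mathcal M(D(y))y$. So, with $D=D(y)$,

$$\langle y,\nabla G(y)\rangle=2\|y\|^2-\langle D^2-S,D^{-1}\rangle. \tag{6}$$

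### A.1 The oscillation

**Lemma A.1.** Let $D=D(y)$, $u=(J^\top y)D^{-1}$, $v=J^\top w$ and $R=[u,v]$. Then
$$\langle w,\nabla^2N(y)w\rangle\ge\langle w,\mathcal M(D)w\rangle-\langle R^\top R,D^{-1}\rangle .$$
Moreover, $\nabla^2N(y)\succeq cI$ for $\|y\|\le C$.

*Proof.* Expand $D(y+sw)=D+sE+s^2E'+O(s^3)$ and square. This gives
$$DE+ED=DR+R^\top D,\qquad DE'+E'D+E^2=[v,v].$$
The second derivative of $N$ is therefore $2\operatorname{tr}E'=\langle[v,v]-E^2,D^{-1}\rangle$.

In an eigenbasis of $D$, with eigenvalues $\lambda_a$, we have $E_{ab}=(\lambda_aR_{ab}+\lambda_bR_{ba})/(\lambda_a+\lambda_b)$. By Jensen's inequality,
$$\langle E^2,D^{-1}\rangle=\sum_{a,b}E_{ab}^2\frac{\lambda_a+\lambda_b}{2\lambda_a\lambda_b}\le\sum_{a,b}\frac{R_{ab}^2}{\lambda_b}=\langle R^\top R,D^{-1}\rangle .$$
This proves the inequality.

For bounded $y$, we have $[u,u]=I-D^{-1}SD^{-1}\preceq(1-c)I$. Hence $R^\top R\preceq(1-c)[v,v]$, and the second claim follows from $\|v\|\ge\|w\|/K$. ∎

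Define $z_t=r(x_t)/\eta+(JJ^\top)^{-1}J\nabla f(x_t)$ and $y_t=(-1)^tz_t$. Then $\nabla\ell(x_t)=b(x_t)+J(x_t)^\top z_t$.

At a valley point $x$, and for a sample $\chi$, let
$$N_\chi(z)=\operatorname{tr}(\varepsilon^2I+[g,g])^{1/2},\qquad g=b+\xi+J^\top z,$$
$$\zeta(x,\chi)=\nu+\|[\xi,\xi]-\Sigma\|+\|[b,\xi]\|+\max_{\|w\|=1}\|[b+\xi,J^\top w]\| .$$
Assumption 2.2, applied entrywise and to a basis of $\mathbb R^q$, gives $\mathbb E\zeta^2\le C\nu^2$.

**Lemma A.2.**

- (a) $\|z_t\|\le C$ for all $t$.
- (b) If $\zeta=\zeta(x,\chi_t)\le c$, then $N_{\chi_t}-N$ is $O(\zeta)$ in $C^2$ on the ball $\|z\|\le C$. If also $\|x_t-x\|\le\beta$ with $\eta\le\beta\le\nu$, then
$$z_{t+1}=z_t-\nabla N_{\chi_t}(z_t+\nu\omega_t)+O(\beta).$$
- (c) With all objects taken at $\hat x_t$, and $\zeta_t=\zeta(\hat x_t,\chi_t)$,
$$D_t=D(y_t)+O(\zeta_t),\qquad u_t=(b+\xi+J^\top z_t)D(y_t)^{-1}+O(\zeta_t),$$
$$y_{t+1}=y_t-\nabla G(y_t)+O(\zeta_t).$$

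*Proof.* (a) We have $\|u_t\|\le\sqrt n$ and $\langle g_t,u_t\rangle\ge\|g_t\|-n\varepsilon$. While $z_t$ is bounded, the step stays in the tube, and Taylor's formula gives
$$z_{t+1}=z_t-J(x_t)u_t+O(\eta).$$
Since $\|g_t-J^\top z_t\|\le C$, it follows that $\|z_{t+1}\|^2\le\|z_t\|^2-\|z_t\|/K+C$. Induction proves (a).

(b) The matrix $\varepsilon^2I+[g,g]-D(z)^2$ is affine in $z$, with coefficients $O(\zeta)$. For $\zeta\le c$, both $\varepsilon^2I+[g,g]$ and $D(z)^2$ dominate $I/(2K)$. The matrix square root is smooth there, which gives the first claim. Normalization is also Lipschitz there, and replacing $x_t$ by $x$ changes $g_t$ and $J$ by $O(\beta)$. This gives the second claim.

(c) If $\zeta_t\le c$, apply the same estimates with $x=\hat x_t$ and $\beta=C\eta$, and use that $\nabla N$ is odd. If $\zeta_t>c$, the claims hold because all terms are bounded. ∎

Write $G_t$ for $G$ at $\hat x_t$, and $\mu_t$ for $\mu(y_t)$ at $\hat x_t$. Let $\operatorname{avg}$ denote $\frac1T\sum_{t<T}\mathbb E$.

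**Lemma A.3.** $\operatorname{avg}\|\nabla G_t(y_t)\|^2\le C\nu^2$ and $\operatorname{avg}\|y_{t+1}-y_t\|\le C\nu$.

*Proof.* Put $y^+=y_t-\nabla G_t(y_t)$. Lemma A.1 gives $\nabla^2G_t\preceq(2-2c)I$ on the relevant ball, so
$$G_t(y^+)\le G_t(y_t)-c\|\nabla G_t(y_t)\|^2.$$
Also $\|\nabla G_t(y^+)\|\le C\|\nabla G_t(y_t)\|$, $y_{t+1}=y^++O(\zeta_t)$ and $\|\hat x_{t+1}-\hat x_t\|\le C\eta$. By Young's inequality,
$$G_{t+1}(y_{t+1})\le G_t(y_t)-\tfrac c2\|\nabla G_t(y_t)\|^2+C\zeta_t^2+C\eta .$$
Sum over $t$, and use that $G$ is bounded and that $\eta,1/T\le\nu^2$. This gives the first bound. The second follows from Lemma A.2(c). ∎

**Lemma A.4.** $\operatorname{avg}\mu_t\le C\nu^{1/4}$.

*Proof.* Put $\theta=\nu^{1/4}$ and $L=\lceil4\theta^{-1}\log(1/\nu)\rceil$. Fix a time $s$, and take $N$, $N_\chi$ and $\zeta$ at $\hat x_s$. Let $e$ be a top unit eigenvector of $Q=\nabla^2N(y_s)$, chosen measurably.

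Define a second run, marked by tildes, by replacing $\omega_s$ with $\omega_s-2\langle\omega_s,e\rangle e$ and keeping all other randomness. It has the same law as the first run. Put $\sigma=2\nu\langle\omega_s,e\rangle$, $d_0=\sigma e$, and $d_i=z_{s+i}-\tilde z_{s+i}$ for $i\ge1$. For a large constant $C$, let
$$\epsilon_i=C\big(\zeta(\hat x_s,\chi_{s+i})+\|y_{s+i}-y_s\|+\|\tilde y_{s+i}-y_s\|\big).$$
We claim that the following three events cannot occur together:
$$\mu_s\ge\theta,\qquad|\langle\omega_s,e\rangle|\ge\theta,\qquad\sum_{i<L}\epsilon_i\le\tfrac1{12}.$$

Suppose that they do. Lemma A.2(b) applies to both runs with $\beta=C\eta L$. Subtract the two recursions. Since $\nabla^2N$ is even and Lipschitz,
$$d_1=-Qd_0+h_0,\qquad d_{i+1}=(I-Q)d_i+h_i\quad(1\le i<L),$$
where $\|h_i\|\le\epsilon_i\|d_i\|+C\eta L$.

Let $\rho=1+\mu_s=\|I-Q\|_{\rm op}$. The solution without errors is $p_i=-(I-Q)^{i-1}Qd_0$. Its norm lies between $\rho^i|\sigma|$ and $2\rho^i|\sigma|$. If $\|d_l\|\le3\rho^l|\sigma|$ for all $l<i$, then
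$$\|d_i-p_i\|\le\rho^i|\sigma|\Big(3\sum_{l<L}\epsilon_l+\frac{C\eta L^2}{|\sigma|}\Big)\le\tfrac12\rho^i|\sigma| .$$
The last step uses $|\sigma|\ge2\nu^{5/4}$ and $\eta L^2\le C\nu^{3/2}\log^2(1/\nu)$. By induction the bound holds up to $i=L$. Hence $\|d_L\|\ge(1+\theta)^L\nu^{5/4}\ge\nu^{-3/4}$. For small $\nu_0$ this contradicts Lemma A.2(a), which proves the claim.

The claim and Markov's inequality give
$$\Pr(\mu_s\ge\theta)\le C\theta+12\sum_{i<L}\mathbb E\epsilon_i.$$
Average over $s<T$, and apply Lemma A.3 with horizon $T+L\le2T$. The average probability is at most $C\theta+CL^2\nu\le C\theta$. Since $\mu_s\le C$, the lemma follows. ∎

### A.2 The landscape

**Lemma A.5.** Let $D=D(y)$ and $\Delta=D-D^*$. Let $w$ satisfy (i) and (ii) of Definition 2.3 with $\gamma\le1$, and put $\Xi=\mathbb E\langle w,(\mathcal M(D)-2I)w\rangle$. Then

$$\Psi:=\langle\Delta^2,D^{*-1}+D^{-1}\rangle\le\gamma\operatorname{tr}D^*+\langle y,\nabla G(y)\rangle+\Xi. \tag{7}$$

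Moreover, with $R$ as in Lemma A.1,

$$\Xi\le C\mu(y)+\mathbb E\langle R^\top R,D^{-1}\rangle. \tag{8}$$

*Proof.* Feasibility of $D^*$ and (6) give
$$\langle D^2-S,D^{*-1}\rangle\le2\|y\|^2=\langle D^2-S,D^{-1}\rangle+\langle y,\nabla G(y)\rangle .$$
Conditions (i) and (ii) give
$$\langle D^{*2}-S,D^{-1}\rangle=2\,\mathbb E\|w\|^2+\Xi\le\langle D^{*2}-S,D^{*-1}\rangle+\gamma\operatorname{tr}D^*+\Xi .$$
Add the two inequalities. The terms in $S$ cancel, and $\langle D^2-D^{*2},D^{*-1}-D^{-1}\rangle=\Psi$ by cyclicity of the trace. This proves (7). Inequality (8) follows from Lemma A.1 and $\mathbb E\|w\|^2\le\operatorname{tr}D^*\le C$. ∎

**Proof of Theorem 3.1.** Each block $u_j$ in Lemma A.1 has operator norm at most one and rank at most $c_j$. So (iii) gives $\mathbb ER^\top R\preceq D^{*2}/k$. Since $-\operatorname{tr}\Delta\le\langle\Delta^2,D^{*-1}\rangle+\frac14\operatorname{tr}D^*$, we also have
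$$\langle D^{*2},D^{-1}\rangle=\langle\Delta^2,D^{-1}\rangle-\operatorname{tr}\Delta+\operatorname{tr}D^*\le\Psi+\tfrac54\operatorname{tr}D^* .$$
Lemma A.5 at $y=y_t$ now yields
$$\Big(1-\frac1k\Big)\Psi\le\Big(\gamma+\frac5{4k}\Big)\operatorname{tr}D_t^*+C\big(\|\nabla G_t(y_t)\|+\mu_t\big).$$
Divide by $(1-1/k)\operatorname{tr}D_t^*$ and average, using Lemmas A.3 and A.4. This proves (5) with $D(y_t)$ in place of $D_t$. By Lemma A.2(c), passing to $D_t$ costs $C\nu$. ∎

**Proof of Theorem 3.2.** Write $A=\sum_ia_i\alpha_i\alpha_i^\top$, summing over positive eigenvalues with orthonormal $\alpha_i$. Write $B=FF^\top$ with $F\in\mathbb R^{n\times n'}$ of full column rank. The matrix $H$ determines $J$ up to an orthogonal map of $\mathbb R^q$. So at the given point we may take $y=(y_i)_i$ with $y_i\in\mathbb R^{n'}$, and
$$J^\top y=\sum_i\sqrt{a_i}\,\alpha_i(Fy_i)^\top,\qquad(\mathcal M(D)y)_i=a_iF^\top D^{-1}Fy_i .$$
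By (4) and feasibility, $w_i^*=0$ unless $a_i=a_1$. Let $\phi\in\mathbb R^{n'}$ be random with second moment $\sum_i\mathbb Ew_i^*w_i^{*\top}$.

(a) Choose $i\le k$ uniformly and independently of $\phi$. Let $w$ have the single nonzero component $w_i=\sqrt{a_1/a_i}\,\phi$. Then $J^\top w=\sqrt{a_1}\,\alpha_i(F\phi)^\top$, which gives (i). Condition (ii) follows from $\mathbb E\|w\|^2\le(1+\gamma)\mathbb E\|w^*\|^2$ and
$$2\,\mathbb E\|w^*\|^2=\langle D^{*2}-S,D^{*-1}\rangle\le\operatorname{tr}D^*.$$
Condition (iii) follows from $\sum_i\|\Pi\alpha_i\|^2\le1$ for $\Pi$ of rank one. Now apply Theorem 3.1.

For (b) and (c), suppose that $a_1=\dots=a_k$, with $k=n$ in (b). For a unit vector $e\in\mathbb R^k$, which may depend on $y$, put $w=(e_1\phi,\dots,e_k\phi,0,\dots)$. It satisfies (i), and (ii) with $\gamma=0$. Let $Y$ be the matrix with columns $y_1,\dots,y_k$, and let $P=2I-a_1F^\top D(y)^{-1}F$. The formulas above give $\|R\|\le C\|\phi\|\|Ye\|$. Together with (8), they yield

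$$\|PY\|\le\|\nabla G(y)\|,\qquad\Xi=-\mathbb E\langle\phi,P\phi\rangle,\qquad\Xi\le C\mu(y)+C\|Ye\|^2. \tag{9}$$

(b) If some unit $e$ has $\|Ye\|^2\le\|\nabla G(y)\|$, use the last bound in (9). Otherwise $Y$ is injective, hence square and invertible. Then $\|P\|\le\|\nabla G(y)\|^{1/2}$, and we use the middle identity. In both cases
$$\Xi\le C\big(\mu(y)+\|\nabla G(y)\|^{1/2}\big).$$
Insert this in (7) and average as before.

(c) By (b) we may assume $k\le n$. Take $F=B^{1/2}$. Symmetric matrices of nullity at least $k$ form a set of codimension $k(k+1)/2>n$. So for $B$ outside a null set, no diagonal shift of $B$ has nullity $k$ or more. Hence $P$ has nullity less than $k$.

The matrix $D(y)/a_1$ ranges over a compact set of positive diagonal matrices. So for some $c_B>0$, at most $k-1$ eigenvalues of $P$ lie in $(-c_B,c_B)$. Choose a unit $e$ with $Ye$ orthogonal to their eigenvectors. Then $\|Ye\|\le\|\nabla G(y)\|/c_B$. Insert (9) in (7) and average. ∎

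### A.3 Trajectories

**Proof of Theorem 3.3.** Write $\bar D_t=D(y_t)$. By Lemma A.2(c),
$$u_t=b\bar D_t^{-1}+\xi\bar D_t^{-1}+(-1)^t(J^\top y_t)\bar D_t^{-1}+O(\zeta_t).$$
We bound the expected maximal partial sum of each of the last three terms by $C\nu T$.

- The noise terms are bounded martingale differences, so Doob's inequality gives $C\sqrt T\le C\nu T$.
- Pairing consecutive alternating terms gives $C+C\sum_{t<T}(\mathbb E\|y_{t+1}-y_t\|+\eta)\le C\nu T$.
- The remainders contribute $C\sum_{t<T}\mathbb E\zeta_t\le C\nu T$.

For the first term,
$$b(\bar D_t^{-1}-D_t^{*-1})=-b\bar D_t^{-1}(\bar D_t-D_t^*)D_t^{*-1}.$$
Each block of $b\bar D_t^{-1}$ has operator norm at most one. So the squared norm of this difference is at most $\kappa$ times the error $\mathcal E_t$ computed with $\bar D_t$. We proved (5) for that error too, and Jensen's inequality finishes the proof. ∎

**Proof of Theorem 3.4.** Let $\hat x$ be $x$ with $W$ set to zero. Both assumptions hold for a suitable $K$, with $b=0$ and $S=\varepsilon^2I$. Theorem 3.2(b) applies, with $A$ the projector onto the first $k$ rows.

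For any $y$, with $D=D(y)$ and $\Delta=D-D^*$, identity (6) and feasibility of $D^*$ give

$$-2G(y)=\Phi(D)-\langle y,\nabla G(y)\rangle,\qquad-2G(y)\le\Phi^*-\langle\Delta^2,D^{*-1}\rangle. \tag{10}$$

Since $k\ge n$, some $y$ has $\sum_iy_iy_i^\top=\mathbb E\phi\phi^\top$. By (4), it satisfies $D(y)=D^*$ and $\nabla G(y)=0$. Thus $\max(-2G)=\Phi^*$, and every maximizer has $D(y)=D^*$.

Substitute $y=UB^{1/2}$. Then
$$\tfrac12\Phi^*(\Theta)=\max_U\Gamma(\Theta,U),\qquad\Gamma=\operatorname{tr}\big(\varepsilon^2I+[UB,UB]\big)^{1/2}-\operatorname{tr}(UBU^\top).$$
The maximizers lie in a fixed compact set and have a closed graph, so $D^*$ is continuous.

At a maximizer, $\nabla_U\Gamma=0$ gives $UBD^{*-1}=2U$. It follows that $\nabla_\Theta\Gamma=\nabla_\Theta\operatorname{tr}(UBU^\top)$ there. The Clarke subdifferential of a maximum of $C^1$ functions over a compact set is the convex hull of the active gradients (Clarke, 1975). Hence
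$$\tfrac12\nabla_\Theta\operatorname{tr}(UBU^\top)\in\tfrac14\partial\Phi^*(\Theta)$$
at every maximizer.

Put $U_t=W_t/\eta$, which is bounded. The update (1) reads
$$\frac{\Theta_{t+1}-\Theta_t}{\eta^2}=-\tfrac12\nabla_\Theta\operatorname{tr}\big(U_tB(\Theta_t)U_t^\top\big)\,D_t^{-1}+O(\nu).$$
So the linearly interpolated paths are uniformly Lipschitz on $[0,\tau]$.

Take $T=\lceil\tau/\eta^2\rceil$. By (5), (10) and Lemma A.3, both $\|D_t-D_t^*\|$ and $\Phi^*(\Theta_t)-2\Gamma(\Theta_t,U_t)$ tend to zero on average. By compactness, so does the distance from the pair (position, velocity) to the graph of $\mathcal F=-\frac14\partial\Phi^*\,D^{*-1}$. Every sequence $\nu\to0$ therefore has a subsequence along which this distance tends to zero almost surely, at almost every time.

The map $\mathcal F$ is upper semicontinuous, with compact convex values. For such a map, if uniformly Lipschitz paths approach the graph in this sense, then every uniform limit solves $\dot\Theta\in\mathcal F(\Theta)$ (Aubin and Cellina, 1984, Section 1.4). The Arzelà–Ascoli theorem completes the proof. ∎

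## B Proofs for Section 4

**Proof of Proposition 4.1.** Let $v_1,\dots,v_n\in\mathbb R^p$ be a union of orthonormal bases. For $x\in\mathbb R^{k\times n}$, take $f=0$, $\xi=0$, $0<\varepsilon<1$ and
$$r(x)=\sqrt{2p/n}\,\sum_jx_jv_j^\top .$$
Then $\mathcal M(I)=2I$. A suitably scaled isotropic $w^*$ satisfies (4) with $D^*=I$, and shows that the instance is $(k,0)$-spread.

At every step, $D_{t,j}=(\varepsilon^2+\|Zv_j\|^2)^{1/2}$ for some $Z\in\mathbb R^{k\times p}$. Hence
$$\sqrt{\mathcal E_t}\ge\Big(\frac1n\sum_j(\|Zv_j\|-1)^2\Big)^{1/2}-\varepsilon\ge\sqrt{1-\vartheta}-\varepsilon,$$
where
$$\vartheta=\sup_{Z\ne0}\frac{\big(\frac1n\sum_j\|Zv_j\|\big)^2}{\frac1n\sum_j\|Zv_j\|^2}.$$

Take many independent Haar-distributed bases. By the uniform law of large numbers, $\vartheta$ approaches the corresponding supremum for a uniform unit vector $v$.

Let $g$ be standard Gaussian in $\mathbb R^p$, and put $\beta_p=(\mathbb E\|g\|)^2/p$. The mean $\mathbb E\|Zg\|$ is a symmetric concave function of the $k$ squared singular values of $Z$. So $(\mathbb E\|Zg\|)^2\le\beta_k\mathbb E\|Zg\|^2$, and the limiting supremum is at most $\beta_k/\beta_p$.

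We have $\beta_p\to1$ as $p\to\infty$. Watson's (1959) inequality for the gamma function, $\Gamma(s+1)/\Gamma(s+\frac12)\ge\sqrt{s+1/4}$, gives $\beta_k\le2k/(2k+1)$. Since $1/(2k+1)>1/(3k)$, it suffices to take $p$ large, then $n$ large, and $\varepsilon$ small. ∎

**Proof of Proposition 4.2.** Here $b=(1,0,-1)^\top$.

For the single column, Theorem 3.2(b) applies with $n=1$, $a_1=3$ and $B=h$. Thus $D^*=3h/2$, and Theorem 3.3 gives $V\to\|b\|^2/D^*=4/(3h)$.

Row-wise and sign normalization coincide in this example. They satisfy $z_{t+1}=z_t-N'(z_t+\nu\omega_t)$ exactly, now with
$$N(z)=\sum_{i=1}^3\sqrt{\varepsilon^2+(b_i+\sqrt h\,z)^2}.$$
Lemma A.2(a) does not use the slope condition. This $N$ is smooth, even, and strongly convex on bounded sets. So the proofs of Lemmas A.3 and A.4 apply with $\zeta=\nu$. By compactness, the average distance from $z_t$ to the set $\{z:N'(z)=2z,\ N''(z)\le2\}$ tends to zero.

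This set excludes $0$, because $N''(0)\ge h/\varepsilon>2$. Put $p=\sqrt h\,|z|$ and $\psi(s)=s/\sqrt{s^2+\varepsilon^2}$. On the set,
$$2p=h\big(\psi(p+1)+\psi(p)+\psi(p-1)\big)\ge h\psi(p).$$
Hence $p\ge h/2-1$, so $p-1\ge h/4$. At such a point, the decrease of $f$ in one step, divided by $\eta$, tends to
$$\psi(p+1)-\psi(p-1)\le\frac{2\varepsilon^2}{(p-1)^3}\le\frac{128\,\varepsilon^2}{h^3}.$$
The decrease is a bounded Lipschitz function of $z_t+\nu\omega_t$, so the bound passes to the average. ∎
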